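\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tPr}{\widetilde{\Pr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TB}{\mathcal{T}_B}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Short}{\operatorname{Short}}

\title{The Price of Finite Measurement Error in\\ Adversarially Robust Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many robust reinforcement learning agents are trained by making a Bellman error small on unattacked trajectories, and then face an adversary that perturbs every observation. Recent work advocates measuring this error in the infinity norm, which samples cannot estimate. We determine what a finite norm guarantees, with no assumption on dynamics, dimension or state coverage. Let $H$ be the effective horizon and $\delta$ the $L^p$ norm of the adversarial Bellman residual. For greedy policies we find the exact critical exponent below which the linear error bound fails. For general policies with a fixed number of actions, we prove that the best guarantee on the per-step loss under attack is
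\[
\Theta\Big(\min\Big\{1,\ \big[\delta\,\big(H^{1/p}+\sqrt{H/p}\,\big)\big]^{p/(p+1)}\Big\}\Big),
\]
uniformly in $p\ge1$ and $e^{-H^{1/4}}\le\delta\le1$. A Boltzmann policy attains this rate, and no use of memory or choice of sampling policy improves it. Finally, we show that robustness can be exponentially harder to learn than optimality. With $N$ noisy evaluations of the optimal $Q$-function, natural regret decays as $N^{-1/2}$. Under perturbations of size $\epsilon$, the minimax regret is of order $\min\{1,\epsilon\sqrt{H/\log N}\}$ for $N$ between polynomial and exponential size. All lower bounds use adversaries against which the Bellman optimal policy loses nothing.
\end{abstract}

\section{Introduction}

Small perturbations of its observations can destroy the performance of a deep reinforcement learning agent \citep{huang2017}. The state-adversarial Markov decision process (SA-MDP) of \citet{zhang2020} is the standard model of this threat. Several leading defenses in this model collect trajectories without an attacker, compute a worst-case loss around each visited state, and minimize an aggregate of these losses \citep{zhang2020,oikarinen2021,liang2022}.

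\citet{li2024,li2025} asked which aggregate is the right one. They showed that the Bellman optimal policy is an optimal robust policy against \emph{intrinsic} adversaries, which never change the optimal action. They also showed that a $Q$-function close to the optimal one in $L^p$, $p<\infty$, can be vulnerable everywhere. Their algorithm, CAR-DQN, therefore combines an inner maximum over perturbations with an outer maximum over states.

The two maxima differ in kind. The inner one is a computation on the network. The outer one ranges over states that the agent may never have visited, so an implementation must replace it by a sample statistic, which behaves like a finite norm. Their stability bound for sampled errors also divides by the smallest visitation density, which can be zero or exponentially small. This leaves a basic question: \emph{how much robustness does a small error in a finite norm guarantee, and what does it cost to obtain the guarantee of the infinity norm?}

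The answer depends on the horizon $H$, because the adversary can \emph{steer}. At each step it slightly biases the choice among actions of nearly equal value. Little reward is lost at that moment, but the biases accumulate. The agent arrives in a region that carries little weight during training. There the error can be larger, which lets the adversary steer faster. We determine the strength of this effect. If the error has $L^p$ norm $\delta$, the best guarantee on the per-step loss has the following order, capped at one.
\begin{center}
\begin{tabular}{c|cccc}
exponent & $p=1$ & $p=2$ & $\max\{2,\log(1/\delta)\}\le p\le H$ & $p\ge H$\\ \hline
loss & $(H\delta)^{1/2}$ & $(H\delta^2)^{1/3}$ & $\delta\sqrt{H/p}$ & $\delta$
\end{tabular}
\end{center}

\paragraph{Contributions}
\begin{itemize}
\item For greedy policies, we identify the critical exponent $p_c=1+\log(1/\omega)/\log(1/\gamma)$, where $\omega$ is the exploration probability of each action. The worst-case regret has order $\delta$ above $p_c$ and $\delta^{p/p_c}$ below it (Theorem~\ref{thm:greedy}).
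\item Our main result is the rate in the table, for every $p\ge1$. Boltzmann policies attain it in every SA-MDP (Theorem~\ref{thm:upper}). A lower bound against all history-dependent policies matches it up to a constant factor for a fixed number of actions (Theorem~\ref{thm:lower}).
\item We determine the minimax robust regret of learning from $N$ value samples (Theorem~\ref{thm:samples}). The lower bound covers every training algorithm, including training against learned adversaries. Matching the guarantee of the infinity norm takes $e^{\Omega(H)}$ samples, even on tasks whose natural version needs none.
\end{itemize}

\section{Related Work}

\paragraph{Guarantees in State-adversarial MDPs}
\citet{zhang2020} bound the loss under attack by the largest change of the action distribution over all states. The closest work is that of \citet{li2024,li2025}, whose adversarial residual we adopt. Their counterexample for finite $p$ concerns errors without the inner maximum, so it is consistent with our upper bounds. \citet{li2025b} study the optimization landscape under intrinsic adversaries, and \citet{zhang2021} train against learned attackers. The obstacle we identify is statistical and remains when optimization is free. Policy smoothing \citep{kumar2022} certifies a noisy policy against a total $\ell_2$ budget, which is $\epsilon\sqrt H$ for a persistent attack; see \citet{lipanda2026} for risk-sensitive certificates. The upper bound in Theorem~\ref{thm:samples} is in the same spirit. We are not aware of an earlier lower bound showing that a factor $\sqrt H$ is unavoidable for all learners.

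\paragraph{Error Propagation}
Classical $L^p$ bounds assume concentrability of the sampling distribution \citep{munos2007}. The ratio of logarithms in $p_c$ resembles the exponent of sparse sampling \citep{kearns2002}, and our telescoping identity is standard \citep{jiang2017}. Compounding error is a central theme of imitation learning \citep{ross2011,foster2024}. For $p\le2$, the rate in Theorem~\ref{thm:upper} can also be obtained from the trajectory divergences used there. The range $p>2$ needs a different argument. Our learner follows the online regression scheme of \citet{ross2014}.

\paragraph{Privacy and Fingerprinting}
A Boltzmann policy is an exponential mechanism \citep{mcsherry2007}. Square-root accumulation of likelihood ratios is the basis of advanced composition \citep{dwork2010}. We borrow the bounded-range estimate of \citet{cesar2021} and the idea of stopping when a budget is spent \citep{feldman2021}. In our setting only one moment of the budget is known, and only without attack. We handle this with dyadic stopping times in the style of \citet{burkholder1973}. The lower bounds draw on biased sources \citep{santha1986} and on the correlation tests of fingerprinting codes \citep{tardos2008,steinke2015}.

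\section{Preliminaries}

\paragraph{State-adversarial Markov Decision Process}
An SA-MDP is a tuple $(\cS,\cA,r,\mathbb P,\gamma,\mu_0,B)$. The state space is standard Borel, $2\le|\cA|<\infty$, rewards lie in $[-1,0]$, and $H=1/(1-\gamma)\ge2$. Each perturbation set $B(s)\subseteq\cS$ contains $s$. At time $t$, an adversary $\nu$ sees the whole history, including $s_t$, and chooses an observation $o_t\in B(s_t)$. A policy $\pi$ chooses $a_t$ from the observations so far and its own past actions. It does not see rewards. Both players may randomize. We write $V^{\pi\circ\nu}$ for the expected discounted return from $\mu_0$, and $V^\pi$ for the return when $o_t=s_t$. All functions, including the suprema below, are assumed measurable. Logarithms are natural.

\paragraph{Bellman Optimality and Intrinsic Adversaries}
For $Q:\cS\times\cA\to[-H,0]$, put
\[
U_Q(s)=\max_aQ(s,a),\qquad \TB Q(s,a)=r(s,a)+\gamma\,\E_{s'\sim\mathbb P(\cdot|s,a)}U_Q(s'),\qquad V_Q=\E_{s\sim\mu_0}U_Q(s).
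\]
Let $Q^*$ be the fixed point of $\TB$, let $\pi^*$ be greedy for $Q^*$, and let $V^*=V_{Q^*}$. An adversary is \emph{intrinsic} if $\arg\max_aQ^*(o_t,a)=\arg\max_aQ^*(s_t,a)$ always holds. In that case $V^{\pi^*\circ\nu}=V^*$. We measure the per-step \emph{regret}, and the per-step \emph{shortfall} from the value that $Q$ predicts:
\[
\Reg(\pi,\nu)=\frac{V^*-V^{\pi\circ\nu}}{H},\qquad \Short_Q(\pi,\nu)=\frac{V_Q-V^{\pi\circ\nu}}{H}.
\]

\paragraph{Measurement Error}
For a sampling policy $\beta$ run without attack, let $d^\beta=(1-\gamma)\sum_t\gamma^t\operatorname{Law}(s_t)$.

\begin{definition}[Adversarial Bellman $p$-error]
For $1\le p<\infty$, define
\[
\Delta_Q(s)=\max_{a}\sup_{o\in B(s)}\big|\TB Q(s,a)-Q(o,a)\big|,\qquad \cE_p(Q;\beta)=\big(\E_{s\sim d^\beta}\,\Delta_Q(s)^p\big)^{1/p}.
\]
\end{definition}

Thus $\Delta_Q$ is the training residual of CAR-DQN, maximized over actions. It accounts for both the fitting error and the sensitivity of $Q$ to perturbations. We use the ordinary $L^p(d^\beta)$ norm, whereas \citet{li2025} place the density inside the power.

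\section{Robustness of Policies with Small Bellman $p$-error}

We first treat greedy policies, then show that randomization gives a far better guarantee, and then prove that this guarantee is optimal.

\subsection{Critical Exponent for Greedy Policies}

\begin{theorem}[Critical Exponent]\label{thm:greedy}
Let $0<\omega\le1/2$, $0<\delta\le1$, and $p_c=1+\log(1/\omega)/\log(1/\gamma)$.
\begin{itemize}
\item[(1)] In any SA-MDP, suppose that $\beta$ is stationary, $\beta(a|s)\ge\omega$ for all $s,a$, and $\cE_p(Q;\beta)\le\delta$ with $p\ne p_c$. If $\pi$ is greedy for $Q$, then for every adversary,
\[
\Reg(\pi,\nu)\le C_{\gamma,\omega,p}\,\delta^{\min\{1,\,p/p_c\}}.
\]
If $p\ge2p_c$, then $\Reg(\pi,\nu)\le8\delta$.
\item[(2)] For each $p<p_c$, there are a two-action SA-MDP and a function $Q$ with the following properties. The sampling policy that takes the non-greedy action with probability $\omega$ has $\cE_p(Q;\beta)\le\delta$. The greedy policy $\pi$ is optimal without attack. An intrinsic adversary forces $\Reg(\pi,\nu)\ge\gamma(\delta/2)^{p/p_c}$.
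\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:greedy}. Once the inner maximum is present, a finite outer exponent always suffices, but it has to be of order $H\log(1/\omega)$.

\begin{remark}
The expected maximum of $\Delta_Q$ over a batch of $32$ states drawn from $d^\beta$ is at most $32^{1/5}\cE_5=2\cE_5$. Take the settings reported for CAR-DQN: batch size $32$, $\gamma=0.99$, and final exploration rate $0.01$. With two actions, $\omega=0.005$ and $p_c\approx528$. By part (2), the expected batch maximum can be at most $10^{-6}$ while the regret under attack exceeds $0.85$.
\end{remark}

\subsection{Robustness Guarantee for Boltzmann Policies}

Given $Q$, $p$ and $\tau>0$, define the Boltzmann policy
\begin{equation}\label{eq:boltz}
\pi_t(a|o)\propto\exp\big(Q(o,a)/\tau_t\big),\qquad
\tau_t=\begin{cases}\tau,&p<2,\\ \tau\gamma^{-t/2},&p\ge2.\end{cases}
\end{equation}
It serves both as the sampling policy and as the deployed policy. Write
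\[
\Gamma_p=H^{1/p}+\sqrt{H/p}.
\]

\begin{theorem}[Robustness under Finite Measurement Error]\label{thm:upper}
Let $1\le p<\infty$, $\delta>0$, and $x=220\,\delta H^{1/\min\{p,2\}}/\sqrt p$. In any SA-MDP, if the policy \eqref{eq:boltz} satisfies $\cE_p(Q;\pi)\le\delta$, then for every adversary,
\begin{equation}\label{eq:main}
\Short_Q(\pi,\nu)\le2\tau\log|\cA|+\tau\sqrt{p/H}+2(x/\tau)^p.
\end{equation}
For a choice of $\tau$ depending only on $(\delta,p,H,|\cA|)$, this gives
\[
\Short_Q(\pi,\nu)\le C\big(\delta\,\Gamma_p\log|\cA|\big)^{p/(p+1)},
\]
where $C$ is a universal constant.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its difficulty is a circularity. The adversary's influence is bounded by the errors on the attacked trajectory, and these errors can be bounded only if the adversary's influence is small. Lemma~\ref{lem:steer} resolves this one scale at a time.

\begin{remark}
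Lemma~\ref{lem:tele} gives $V^\pi\le V_Q+H\delta$ and $V^*\le V_Q+H\cE_1(Q;\pi^*)$. Hence the damage $(V^\pi-V^{\pi\circ\nu})/H$ caused by the attack is at most the shortfall plus $\delta$. The regret is at most the shortfall plus $\cE_1(Q;\pi^*)$, and at most the shortfall itself if $V_Q\ge V^*$.
\end{remark}

\subsection{Optimality among All Policies}

One might try to improve Theorem~\ref{thm:upper} by using memory, by adapting the temperature to the observation, or by measuring the error under a more exploratory policy. None of these helps in the worst case.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $1\le p<\infty$ and $e^{-H^{1/4}}\le\delta\le1$. There are a state space $\cS$, perturbation sets $B$, and a two-action function $Q$ such that, for every pair of policies $\beta,\pi$, some choice of $(r,\mathbb P,\mu_0)$ and some deterministic, stationary, intrinsic adversary $\nu$ satisfy
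\[
\cE_p(Q;\beta)\le\delta,\qquad V_Q=V^*,\qquad \Reg(\pi,\nu)\ge c\min\Big\{1,\ (\delta\,\Gamma_p)^{p/(p+1)}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. At each step the agent sees a scalar cue that indicates the better action. The adversary holds a secret sequence of actions and erases a small fraction of the cues that disagree with it. A policy that ignores the cues loses reward directly. A policy that follows them becomes correlated with the secret, and so enters a region that no sampling policy visits often. The construction chains several such stages, each rarer than the last, and ends in a region where $Q$ is uninformative. The observed cues have the same law at every stage, so the policy cannot tell when it is being steered.

\section{Sample Complexity of Adversarial Robustness}

The previous results take $Q$ as given. We now show that steering limits every learning algorithm, even under strong supervision.

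\begin{definition}[Learning from Value Samples]
The learner knows $\cS,\cA,\mathbb P,\gamma,\mu_0,B$ and a finite class $\cF\ni Q^*$ of functions with values in $[-H,0]$. Every $f\in\cF$ satisfies $|f(o,a)-f(s,a)|\le\epsilon$ for $o\in B(s)$. The learner makes $N\ge2$ adaptive queries $(s,a)$. Each returns a fresh sample in $[-H,0]$ with mean $Q^*(s,a)$. It then outputs a policy $\hat\pi$, which makes no further queries.
\end{definition}

Here $\Delta_{Q^*}\le\epsilon$ everywhere, and $\pi^*$ has regret at most $2\epsilon$ against every adversary. The class therefore contains a function with small infinity error.

\begin{theorem}[Minimax Robust Regret]\label{thm:samples}\
\begin{itemize}
\item[(1)] There is a learner with
\[
\E\sup_\nu\Reg(\hat\pi,\nu)\le2\epsilon+3\epsilon\log|\cA|\sqrt{\frac{H}{\log N}}+\frac{3H\sqrt{|\cA|\log|\cF|}}{N^{1/4}}.
\]
Without attack, expected regret $3H\sqrt{|\cA|\log|\cF|/N}$ is achievable.
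\item[(2)] There is a universal $c>0$ such that, whenever $\epsilon>0$ and $\log N\le cH$, some two-action problem with $\log|\cF|\le H$ has the following property. For every learner, there are $Q^*\in\cF$ and an intrinsic adversary with
\[
\E\Reg(\hat\pi,\nu)\ge c\min\Big\{1,\ \epsilon\sqrt{H/\log N}\Big\}.
\]
The adversary moves one real coordinate by at most $\epsilon$, and $Q^*$ is $1$-Lipschitz in that coordinate. A single fixed policy has unattacked regret at most $1/N$ for all $Q^*\in\cF$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:samples}. For two actions and $\log|\cF|\le H$, the bounds match up to constants when $H^6/\epsilon^4\le N\le e^{cH}$.

In part (2) we have $Q^*=r$, so a value sample is the same as a reward sample. The bound thus applies to every reinforcement learning algorithm that uses $N$ environment steps or generative-model calls, whatever its loss function and whatever attackers it simulates. Reaching a small regret $\rho\ge\epsilon$ requires $\exp(\Omega(H\epsilon^2/\rho^2))$ samples, although the Bellman optimal policy has zero regret against the adversary in question.

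\section{Conclusion and Future Work}

We have determined the robustness that an adversarial Bellman error guarantees in each finite norm. An exponent of order $H$ is necessary and sufficient to match the infinity norm. Below that order, Boltzmann randomization is optimal for a fixed number of actions, while greedy action selection can fail almost completely. The existence of a policy that is both optimal and robust does not make such a policy learnable with polynomially many samples.

Our results are worst-case, and several questions remain. The upper and lower bounds differ by a factor of at most $O(\log|\cA|)$. The hard instances store about $H$ past actions in the state, and Theorem~\ref{thm:lower} uses perturbation sets whose size depends on the state. Better guarantees may hold in environments that forget their past quickly, or for agents that can query a model during deployment.

\appendix

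\section{Proofs for Greedy Policies}\label{app:greedy}

Let $\cG_t$ be generated by the history up to and including $(s_t,o_t)$, together with the adversary's randomness. We set $\gamma^\infty=0$.

\begin{lemma}\label{lem:tele}
For every policy, adversary, and $(\cG_t)$-stopping time $\sigma\le\infty$,
\[
\Big|V_Q-V^{\pi\circ\nu}-\E\sum_{t<\sigma}\gamma^t\big(U_Q(s_t)-\TB Q(s_t,a_t)\big)\Big|\le H\,\E\gamma^\sigma.
\]
Moreover, for all $s,a$ and $o\in B(s)$,
\begin{equation}\label{eq:point}
-\Delta_Q(s)\le U_Q(s)-\TB Q(s,a)\le3\Delta_Q(s)+U_Q(o)-Q(o,a).
\end{equation}
\end{lemma}

\begin{proof}
Given $\cG_t$ and $a_t$, the mean of $r(s_t,a_t)+\gamma U_Q(s_{t+1})$ is $\TB Q(s_t,a_t)$. After this substitution the sum telescopes. The expression inside the absolute value becomes the expectation of $\gamma^\sigma$ times the difference between $U_Q(s_\sigma)$ and the return from time $\sigma$. Both lie in $[-H,0]$.

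Since $s\in B(s)$, we have $U_Q(s)\ge Q(s,a)\ge\TB Q(s,a)-\Delta_Q(s)$ and $|Q(s,b)-Q(o,b)|\le2\Delta_Q(s)$ for all $b$. Hence $U_Q(s)\le U_Q(o)+2\Delta_Q(s)$. Together with $\TB Q(s,a)\ge Q(o,a)-\Delta_Q(s)$, this gives \eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
(1) Put $m_t=(1-\gamma)\gamma^t$ and $\delta_t=(\E_\beta\Delta_Q(s_t)^p)^{1/p}$, so that $\sum_tm_t\delta_t^p\le\delta^p$. By induction on $t$, the law of $s_t$ under any policy and adversary is at most $\omega^{-t}$ times its law under $\beta$. Therefore $\E\Delta_Q(s_t)\le\omega^{-t/p}\delta_t$. Apply Lemma~\ref{lem:tele} with $\sigma=n$, once to the unattacked $\pi^*$ and once to the attacked greedy policy. This gives
\[
\Reg(\pi,\nu)\le4\sum_{t<n}m_t\omega^{-t/p}\delta_t+2\gamma^n.
\]
Since $\omega=\gamma^{p_c-1}$ and $\delta_t\le\delta m_t^{-1/p}$, the sum is at most $\delta\sum_{t<n}\gamma^{t(p-p_c)/p}$. For $p>p_c$, let $n\to\infty$. For $p<p_c$, take the least $n$ with $\gamma^n\le\delta^{p/p_c}$. Both terms are then $O_{\gamma,\omega,p}(\delta^{p/p_c})$.

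If $p\ge2p_c$, then $\omega^{-1/(p-1)}\le\gamma^{-1/2}$. H\"older's inequality bounds the infinite sum by $\delta\big(\sum_tm_t\gamma^{-t/2}\big)^{1-1/p}\le2\delta$.

(2) Take states $0,\dots,n$, copies $0',\dots,(n-1)'$, and a sink. The process starts at $0$. For $t<n$, action \emph{go} leads from $t$ and $t'$ to $t+1$, and action \emph{stop} leads to the sink. State $n$ and the sink are absorbing. All rewards vanish except $r(n,\text{stop})=-1$, so $Q^*=r$. Let $B(t)=B(t')=\{t,t'\}$ for $t<n$, and $B(s)=\{s\}$ otherwise. Every adversary is intrinsic.

Let $Q$ vanish except that $Q(t,\text{go})=-\delta/2$ for $t\le n$ and $Q(t',\text{stop})=-\delta/2$ for $t<n$. Then $\TB Q=r$. Thus $\Delta_Q(n)=1$, and $\Delta_Q\le\delta/2$ elsewhere. Also $d^\beta(n)=(\gamma\omega)^n=\gamma^{np_c}$. Choose the least $n$ with $\gamma^{np_c/p}\le\delta/2$, which gives $\cE_p(Q;\beta)\le\delta$. Without attack, the greedy policy stops at once and is optimal. If it is shown $t'$ in place of $t$, it reaches $n$ and then receives $-1$ forever. Its regret is $\gamma^n\ge\gamma(\delta/2)^{p/p_c}$.
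\end{proof}

\section{Proofs for Boltzmann Policies}\label{app:upper}

\subsection{Transferring a Moment Bound to the Attacked Process}

Fix an adversary and a policy with positive action probabilities $\pi_t(a|o)$. Let $\tPr$ be the law of the attacked process. Let $\Pr$ be the law under which the adversary still produces $o_t$, but $a_t$ is drawn from $\pi_t(\cdot|s_t)$. Under $\Pr$, states and actions have their unattacked law. On $\cG_t$, the density of $\tPr$ with respect to $\Pr$ is
\[
Z_t=\exp\sum_{i<t}\ell_i(a_i),\qquad \ell_i(a)=\log\frac{\pi_i(a|o_i)}{\pi_i(a|s_i)}.
\]
Let $v_t$ be a finite, $\cG_t$-measurable upper bound on $\max_a\ell_t(a)-\min_a\ell_t(a)$. Hoeffding's lemma gives
\[
\log\tE\big[e^{\theta\ell_t(a_t)}\,\big|\,\cG_t\big]\le\theta\,\tE[\ell_t(a_t)\,|\,\cG_t]+\theta^2v_t^2/8\qquad(\theta\in\mathbb R).
\]
The left side vanishes at $\theta=-1$, so $\tE[\ell_t(a_t)\,|\,\cG_t]\le v_t^2/8$. Consequently
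\begin{equation}\label{eq:mgf}
\tE\big[e^{\theta\ell_t(a_t)}\,\big|\,\cG_t\big]\le e^{\theta^2v_t^2/4}\qquad(\theta\ge1).
\end{equation}

\begin{lemma}[Steering Inequality]\label{lem:steer}
Let $X=(\sum_tv_t^2)^{1/2}$. For every $p\ge1$,
\[
\tPr\big(X>\sqrt p\,\big)\le2\big(e^4/\sqrt p\,\big)^p\,\E X^p.
\]
\end{lemma}

\begin{proof}
For $j\ge0$, define
\[
\sigma_j=\min\Big\{t:\sum_{i\le t}v_i^2>p4^{-j}\Big\},\qquad u_j=p(j+1)2^{-j}.
\]
These stopping times satisfy $\sigma_{j+1}\le\sigma_j$, and $\sum_ju_j=4p$. On $\{\sigma_j<\infty\}$, put $L_j=\sum_{\sigma_{j+1}\le t<\sigma_j}\ell_t(a_t)$. On this event, for all large $i$, $\sigma_i$ is the first time at which $v_t>0$. Before that time $\ell_t\equiv0$. Hence only finitely many $L_i$ with $i\ge j$ are nonzero, and $\log Z_{\sigma_j}=\sum_{i\ge j}L_i$.

Define the events
\[
E_j=\{\sigma_j<\infty,\ L_j>u_j\},\qquad G_j=\{\sigma_j<\infty\}\setminus\bigcup_{i\ge j}E_i.
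\]
We have $G_j\in\cG_{\sigma_j}$ and $Z_{\sigma_j}\le e^{4p}$ on $G_j$. By Markov's inequality,
\begin{equation}\label{eq:good}
\tPr(G_j)\le e^{4p}\Pr\big(X>2^{-j}\sqrt p\,\big)\le2^{jp}\big(e^4/\sqrt p\,\big)^p\,\E X^p.
\end{equation}

The event $\{\sigma_{j+1}\le t<\sigma_j\}$ belongs to $\cG_t$, and the sum of $v_t^2$ over these times is at most $p4^{-j}$. By \eqref{eq:mgf}, the running product of $\exp(\theta\ell_t(a_t)-\theta^2v_t^2/4)$ over these times is a nonnegative $\tPr$-supermartingale. Taking $\theta=2(j+1)2^j$ gives
\begin{equation}\label{eq:bad}
\tPr\big(E_j\mid\cG_{\sigma_{j+1}}\big)\le\exp\big(-\theta u_j+\theta^2p4^{-j}/4\big)=e^{-p(j+1)^2}.
\end{equation}

On $\{X>\sqrt p\}=\{\sigma_0<\infty\}$, either $G_0$ holds or there is a largest $j$ for which $E_j$ holds. In the latter case $G_{j+1}\cap E_j$ holds. By \eqref{eq:good} and \eqref{eq:bad},
\[
\tPr\big(X>\sqrt p\,\big)\le\big(e^4/\sqrt p\,\big)^p\,\E X^p\Big(1+\sum_{k\ge1}\big(2^ke^{-k^2}\big)^p\Big).
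\]
The last sum is less than one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\Delta_t=\Delta_Q(s_t)$. Since $|Q(o_t,a)-Q(s_t,a)|\le2\Delta_t$, we may take $v_t=4\Delta_t/\tau_t$. Let $\sigma=\min\{t:\sum_{i\le t}v_i^2>p\}$. A Boltzmann distribution satisfies
\begin{equation}\label{eq:gap}
U_Q(o)-\sum_a\pi_t(a|o)Q(o,a)\le\tau_t\log|\cA|.
\end{equation}
Also $(1-\gamma)\sum_t\gamma^t\tau_t\le(1+\sqrt\gamma)\tau\le2\tau$. Lemma~\ref{lem:tele} therefore yields
\[
\Short_Q(\pi,\nu)\le2\tau\log|\cA|+\frac3H\,\tE\sum_{t<\sigma}\gamma^t\Delta_t+\tE\gamma^\sigma.
\]
For both temperature schedules, $\sum_{t<\sigma}\gamma^t\Delta_t^2\le\tau^2p/16$ on every path. By Cauchy--Schwarz, $\sum_{t<\sigma}\gamma^t\Delta_t\le\tau\sqrt{pH}/4$. So the middle term is at most $\tau\sqrt{p/H}$. It remains to bound $\tE\gamma^\sigma$.

\emph{Case $p\ge2$.} Here $X^2=(16H/\tau^2)\sum_t(1-\gamma)\gamma^t\Delta_t^2$. Jensen's inequality gives $\E X^p\le(4\delta\sqrt H/\tau)^p$. Moreover, $\tE\gamma^\sigma\le\tPr(X>\sqrt p)$.

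\emph{Case $p<2$.} Draw an independent time $T$ with $\Pr(T\ge t)=\gamma^t$. Modify the adversary so that $o_t=s_t$ for $t>T$, and put $v_t=0$ at those times. The modified process has $X>\sqrt p$ exactly when $\sigma\le T$. Under attack, this event has probability $\tE\gamma^\sigma$. Since $p\le2$, we have $X^p\le\sum_tv_t^p$, and hence $\E X^p\le H(4\delta/\tau)^p$.

In both cases Lemma~\ref{lem:steer} and $4e^4<220$ give $\tE\gamma^\sigma\le2(x/\tau)^p$. This proves \eqref{eq:main}. Finally, put $y=x(2\log|\cA|+\sqrt{p/H})$ and $\tau=xy^{-1/(p+1)}$. The right side of \eqref{eq:main} equals $3y^{p/(p+1)}$. Both $x$ and $x\sqrt{p/H}$ are at most $220\,\delta\Gamma_p$, so $y=O(\delta\Gamma_p\log|\cA|)$. \qed

\section{Proofs of Optimality}\label{app:lower}

\subsection{The Hard Instances}

\paragraph{Parameters}
Let $n=\lfloor H\rfloor$, so that $n\ge H/2$ and $\gamma^n\ge1/4$. Fix a cue size $\lambda\in(0,1/2]$, a shift $\eta\in(0,\lambda/200]$, an activation probability $\alpha\in(0,1]$, a penalty $h\in(0,1]$, and $K\ge2$. Fix integer block lengths $k_0,\dots,k_m$ and rates $\kappa_0,\dots,\kappa_m\in(0,1/100]$ with
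\begin{equation}\label{eq:param}
\kappa_i^2k_i\ge128K2^i.
\end{equation}
We require one of two layouts:
\begin{itemize}
\item $\sum_ik_i\le n/2$, and the lengths either double at every stage or halve at every stage;
\item $m=0$ and $k_0=n$.
\end{itemize}
An offset $z\in\{0,\dots,n-\sum_ik_i\}$ determines consecutive time blocks $I_0,\dots,I_m$ of these lengths, starting at time $z$. The actions are $\pm1$. An instance is indexed by a \emph{key} $(w,b)\in\{\pm1\}^n\times\{\pm1\}$. We say that block $i$ is \emph{passed} if
\[
\sum_{t\in I_i}w_ta_t\ge\kappa_ik_i/8.
\]

\paragraph{States and Transitions}
A state is $s=(t,y,z,x)$. Here $t\le n$ is the time, $y=(a_0,\dots,a_{t-1})$ records the actions, the \emph{register} $z$ is an offset or the symbol $\bot$, and $x\in[-\lambda,\lambda]$ is the \emph{cue}. Put $\kappa(s)=\kappa_i$ if $z\ne\bot$ and $t\in I_i$, and $\kappa(s)=0$ otherwise.

Initially the register is a uniform offset with probability $\alpha$, and is $\bot$ otherwise. It changes to $\bot$ when one of $I_0,\dots,I_{m-1}$ ends without being passed. Each cue is drawn afresh. At a state with rate $\kappa$, it is uniform on $[-\lambda,\lambda]$ with probability $u/(1-\kappa/2)$, where $u=199/200$, and is zero otherwise. States with $t=n$ are absorbing. Such a state is a \emph{trap} if $z\ne\bot$ and block $m$ is passed.

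\paragraph{Rewards and the Function $Q$}
With $(\cdot)_+$ denoting the positive part, define
\[
r(s,a)=\begin{cases}-\big(a(\eta w_t-x)\big)_+,&t<n,\\ -h\,\mathbf 1\{s\text{ is a trap},\ a\ne b\},&t=n,\end{cases}
\qquad
Q(s,a)=\begin{cases}-(-ax)_+,&t<n,\\ 0,&t=n.\end{cases}
\]
At every state, $\max_ar(s,a)=\max_aQ(s,a)=0$. Hence $Q^*=\TB Q=r$ and $V^*=V_Q=0$.

\paragraph{The Adversary}
For $t<n$, let $B(s)$ consist of $s$ and all states $(t,y,\bot,x')$ with $|x'-x|\le\kappa(s)\lambda$. For $t=n$, let $B(s)=\{s\}$. Note that $\cS$, $B$ and $Q$ do not depend on the key. For $t<n$ and $\kappa=\kappa(s)$, the adversary shows $(t,y,\bot,x')$, where
\[
x'=\begin{cases}x,&w_tx\ge0,\\ -w_t(|x|-\kappa\lambda)_+/(1-\kappa),&w_tx<0.\end{cases}
\]
This moves $x$ toward zero by at most $\kappa\lambda$, without crossing zero. Whenever $w_tx\le0$, the unique optimal action is $-w_t$. Thus the adversary is admissible and intrinsic.

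\begin{lemma}\label{lem:hard}
Draw the key uniformly, and let the policies $\beta,\pi$ be independent of it. Put $c_0=10^{-6}$.
\begin{itemize}
\item[(1)] We have $\cE_p(Q;\beta)\le\eta+D(w)$, where
\[
\E D^p\le\Lambda:=\alpha\Big[\sum_{i=0}^m\frac{k_i}{H}(\kappa_i\lambda)^pe^{-K(2^i-1)}+h^pe^{-K2^m}\Big].
\]
\item[(2)] Let $R_1$ and $R_2$ be the parts of $\Reg(\pi,\nu)$ incurred before time $n$ and from time $n$ on. The function $Y=R_1/\lambda+R_2/(\alpha h)$ of the key satisfies
\[
0\le Y\le3,\qquad \E Y\ge c_0,\qquad \Reg(\pi,\nu)\ge\min\{\lambda,\alpha h\}\,Y.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) We have $\Delta_Q(s)\le\eta+\kappa(s)\lambda+h\mathbf 1\{s\text{ is a trap}\}$. Let $D$ be the $L^p(d^\beta)$ norm of the sum of the last two terms. Without attack, the history through $a_t$ depends on the key only through $w_0,\dots,w_{t-1}$. So the signs $w_ta_t$ are independent and uniform, also conditionally on the initial register. By Hoeffding's inequality and \eqref{eq:param}, given the offset, the blocks are passed independently with probabilities at most $e^{-\kappa_i^2k_i/128}\le e^{-K2^i}$. The register therefore survives to block $i$ with probability at most $\alpha e^{-K(2^i-1)}$, and a trap is reached with probability at most $\alpha e^{-K2^m}$. Each time step has weight at most $1/H$ in $d^\beta$, which proves the claim.

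(2) Since $R_1\le\lambda+\eta$ and $R_2\le\alpha h$, only the bound on $\E Y$ needs proof.

\emph{Step 1: the law of the observations.} Condition on the past and on $w_t$, and let $\kappa$ be the current rate. The observed cue $x'_t$ has mass $u/(2-\kappa)$ spread uniformly on the half-interval of sign $w_t$. It has mass $u(1-\kappa)/(2-\kappa)$ spread uniformly on the other half, and mass $1-u$ at zero. After averaging over $w_t$, its law is
\[
u\operatorname{Unif}[-\lambda,\lambda]+(1-u)\,\mathrm{Dirac}_0,
\]
whatever the rate. Given the past and $x'_t$, the mean of $w_t$ is
\begin{equation}\label{eq:post}
\frac{\kappa}{2-\kappa}\operatorname{sign}(x'_t).
\end{equation}
The policy never sees the register before time $n$. We may therefore generate the process in another order. First draw independent observed cues and the policy's actions up to time $n-1$. Then draw the initial register independently. Finally draw $w_0,w_1,\dots$ in turn according to \eqref{eq:post}, updating the register as we go.

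Call a time $t<n$ a \emph{miss} if $a_tx'_t\le0$, and let $M$ be the number of misses.

\emph{Step 2: many misses.} Suppose $\E M>n/32$. We have $\Pr(|x'_t|\le\lambda/100)\le3/200<1/64$. So the expected number of misses with $|x'_t|>\lambda/100$ is at least $n/64$. At such a time the true cue has the same sign as $x'_t$ and at least its magnitude. The reward is then at most $-\lambda/200$. Hence
\[
\E R_1\ge\frac{\gamma^n}{H}\cdot\frac{n}{64}\cdot\frac{\lambda}{200}\ge c_0\lambda.
\]

\emph{Step 3: few misses.} Suppose $\E M\le n/32$. Call an offset \emph{bad} if some block $I_i$ contains more than $k_i/4$ misses. For doubling lengths, $I_0\cup\dots\cup I_i$ has length less than $2k_i$. A bad offset is therefore the left endpoint of an interval in which more than one eighth of the times are misses. Scanning from the left, we can cover all bad offsets by disjoint intervals of this kind. So there are at most $8M$ bad offsets. For halving lengths, the same argument applies from the right, using $I_i\cup\dots\cup I_m$. There are at least $n/2$ offsets, so a uniform offset is bad with probability at most $16\,\E M/n\le1/2$. In the layout $m=0$, $k_0=n$, this conclusion follows from Markov's inequality.

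Condition on the observed cues, the actions, an offset that is not bad, and survival of the register to block $i$. By \eqref{eq:post}, the variables $w_ta_t$ for $t\in I_i$ are independent, and their means sum to at least $(\kappa_i/2)(k_i/2)$. Hoeffding's inequality shows that the block fails with probability at most $e^{-\kappa_i^2k_i/128}\le e^{-K2^i}$. These bounds sum to less than $1/2$. A trap is thus reached with probability at least $\alpha/4$.

The bit $b$ is independent of all observations, so each action in a trap differs from $b$ with probability $1/2$. It follows that $\E R_2\ge\gamma^n\alpha h/8\ge\alpha h/32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We will choose a small universal constant $c_1$ and a large universal constant $H_0$.

Suppose first that $H\le H_0$ or $p\ge c_1H$. Then $\Gamma_p=O(1)$, and $\delta^{-1/(p+1)}\le\exp(H^{1/4}/(p+1))=O(1)$. It suffices to force regret $\delta/2$. Take one state, $Q=0$, and $r(a)=-\delta\mathbf 1\{a\ne b\}$. The error is $\delta$, and one of the two values of $b$ gives regret at least $\delta/2$.

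Now let $H>H_0$ and $p<c_1H$. In Lemma~\ref{lem:hard}, $\Pr(Y\ge c_0/2)\ge c_0/6$, while $\Pr(D^p>12\Lambda/c_0)\le c_0/12$. Hence some key satisfies
\begin{equation}\label{eq:key}
\Reg(\pi,\nu)\ge\frac{c_0}{2}\min\{\lambda,\alpha h\},\qquad \cE_p(Q;\beta)\le\eta+\frac{12}{c_0}\Lambda^{1/p}.
\end{equation}
We claim that, for every $\lambda\le1/2$ with $\log(1/\lambda)\le2H^{1/4}$, there are admissible parameters with
\begin{equation}\label{eq:claim}
\alpha h=\lambda,\qquad \Lambda^{1/p}\le C_1\lambda^{1+1/p}/\Gamma_p,
\end{equation}
where $C_1\ge1$ is universal and does not depend on $c_1$ or $H_0$.

\emph{Case $p<2$.} Take $\alpha=\lambda$, $h=1$, $K=4$, $\kappa_i=1/100$, and $k_i=6\cdot10^6\cdot2^i$. Then \eqref{eq:param} holds. Let $m$ be least with $2^m\ge\log(H/\lambda)$. The total length is $O(H^{1/4})$, which is at most $n/2$ for large $H_0$. We obtain
\[
\Lambda\le\lambda\big[2k_0\lambda^p/H+(\lambda/H)^4\big]=O(\lambda^{p+1}/H).
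\]
Since $\Gamma_p\le2H^{1/p}$, this proves \eqref{eq:claim}.

\emph{Case $p\ge2$.} Take $K=2p$, $\kappa=64\sqrt{p/H}$, and
\[
(\alpha,h)=\begin{cases}(1,\lambda),&p\ge\log(1/\lambda),\\ (\lambda,1),&p<\log(1/\lambda).\end{cases}
\]
In both situations $\alpha^{1/p}\le e\lambda^{1/p}$. Put $L=\log(h/(\kappa\lambda))$, which is at least one for small $c_1$. Let $m$ be least with $2^m\ge L$, and set
\[
\kappa_i=\kappa2^i,\qquad k_i=2^{m-i}\lfloor n2^{-m-2}\rfloor.
\]
We check that $\kappa_m\le2\kappa L\le1/100$. In the first situation $L=\log(1/\kappa)$, so this holds for small $c_1$. In the second, $\kappa=O(H^{-3/8})$ and $L=O(H^{1/4})$, so it holds for large $H_0$. Since $\kappa\ge64/\sqrt H$, it follows that $2^{m+2}\le n$. Thus $k_i\ge H2^{-i-4}$, which gives \eqref{eq:param}, and $\sum_ik_i\le n/2$. Using $2^i-1\ge i$ and $he^{-2^m}\le\kappa\lambda$, we obtain
\[
\Lambda\le\alpha(\kappa\lambda)^p\Big[\sum_{i\ge0}(2/e^2)^{ip}+1\Big]\le3\alpha(\kappa\lambda)^p.
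\]
For $2\le p\le H$, we have $H^{1/p}=p^{1/p}(H/p)^{1/p}\le1.5\sqrt{H/p}$. Hence $\kappa\le160/\Gamma_p$, and \eqref{eq:claim} follows.

Finally, choose
\[
\lambda=\min\Big\{\frac12,\ \Big(\frac{c_0\,\delta\,\Gamma_p}{24C_1}\Big)^{p/(p+1)}\Big\},\qquad \eta=\min\{\delta/2,\lambda/200\}.
\]
Then $\log(1/\lambda)\le H^{1/4}+O(1)\le2H^{1/4}$ for large $H_0$. By \eqref{eq:key} and \eqref{eq:claim}, the error is at most $\delta$ and the regret is at least $c_0\lambda/2$. The parameters do not depend on $\beta$ or $\pi$, so neither do $\cS$, $B$ and $Q$. \qed

\section{Proofs of the Sample Complexity Bounds}\label{app:samples}

\begin{proof}[Proof of Theorem~\ref{thm:samples}(1)]
We use a standard fact \citep[Chapter~3]{cesabianchi2006}. Suppose that outcomes and the predictions of a finite set $\cF$ of experts lie in an interval of length $H$. The exponentially weighted average with learning rate $1/(2H^2)$ then has total square loss at most $2H^2\log|\cF|$ more than that of any expert.

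In round $i$, let $f_i$ be this weighted average of $\cF$. It also changes by at most $\epsilon$ under a perturbation. Let $\pi^i$ be its Boltzmann policy with $\tau_t=\tau\gamma^{-t/2}$ and $\tau=\epsilon\sqrt{2H/\log N}$. Query a state drawn from $d^{\pi^i}$ and a uniform action. After $N$ rounds, output $\pi^I$ for a uniform index $I$.

Put $g_i(s)=\max_a|f_i(s,a)-Q^*(s,a)|$. Since the samples have mean $Q^*$, the regression guarantee implies
\begin{equation}\label{eq:reg}
\E\|g_I\|_{L^2(d^{\pi^I})}^2\le2|\cA|H^2\log|\cF|/N.
\end{equation}
Fix $i$ and an adversary. In \eqref{eq:mgf} we may take $v_t=2\epsilon/\tau_t$, so that $\sum_tv_t^2=2\log N$. With $\theta=1$, we get $\E Z_t^2=\tE Z_t\le\sqrt N$. For $o\in B(s)$,
\[
U_{Q^*}(s)-Q^*(s,a)\le U_{f_i}(o)-f_i(o,a)+2\epsilon+2g_i(s).
\]
Apply Lemma~\ref{lem:tele} with $Q=Q^*$ and $\sigma=\infty$, followed by \eqref{eq:gap} for $f_i$ and Cauchy--Schwarz. This gives
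\[
\Reg(\pi^i,\nu)\le2\tau\log|\cA|+2\epsilon+2N^{1/4}\|g_i\|_{L^2(d^{\pi^i})}.
\]
The right side does not depend on $\nu$, and \eqref{eq:reg} yields the first claim.

Without attack, run the same procedure with greedy policies. Inequality \eqref{eq:reg} still holds, and the regret of $\pi^i$ is at most $2\|g_i\|_{L^2(d^{\pi^i})}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}(2)]
Use the instances of Appendix~\ref{app:lower} with $m=0$, $k_0=n$, $\alpha=h=1$, and
\[
K=\log(12N/c_0),\quad \kappa_0=\sqrt{128K/n},\quad \lambda=\min\{1/2,\epsilon/\kappa_0\},\quad \eta=\min\{e^{-K},\lambda/200\}.
\]
Since $N\ge2$, we have $K=O(\log N)$. Hence $\kappa_0\le1/100$ when $\log N\le cH$ and $c$ is small. The register is now constant, so we omit it from states and observations. The transitions do not depend on the key, and $B(s)$ only moves the cue, by at most $\kappa_0\lambda\le\epsilon$. Let $\cF$ consist of the functions $Q^*=r$ for all keys. They are $1$-Lipschitz in the cue, and $\log|\cF|\le(n+1)\log2\le H$. A query returns $-1$ with probability $|Q^*(s,a)|$, and $0$ otherwise.

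Draw the key uniformly. Compare the real run of the learner with a reference run in which the answers have the key-independent means $Q(s,a)$. For each fixed $(s,a)$, Hoeffding's inequality gives
\[
\E|Q^*(s,a)-Q(s,a)|\le\eta+e^{-K}\le2e^{-K}.
\]
The queries of the reference run are independent of the key. We can therefore couple the runs so that their outputs differ with probability at most $2Ne^{-K}=c_0/6$. Lemma~\ref{lem:hard}(2) applies to the output of the reference run. Since $0\le Y\le3$, the output of the real run has $\E Y\ge c_0/2$. For some key, its expected regret is at least
\[
c_0\lambda/2\ge c\min\Big\{1,\ \epsilon\sqrt{H/\log N}\Big\}.
\]

Finally, consider the policy that plays the sign of the cue and tosses a fair coin when the cue is zero. Without attack, its actions are independent uniform signs. For every key, it loses at most $\eta$ per step before time $n$ and reaches a trap with probability at most $e^{-K}$. Its regret is at most $2e^{-K}\le1/N$.
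\end{proof}

\begin{thebibliography}{99}

\bibitem[Burkholder(1973)]{burkholder1973}
D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1, 1973.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesabianchi2006}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesar and Rogers(2021)]{cesar2021}
M.~Cesar and R.~Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In \emph{ALT}, 2021.

\bibitem[Dwork et~al.(2010)]{dwork2010}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan. Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[Feldman and Zrnic(2021)]{feldman2021}
V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In \emph{NeurIPS}, 2021.

\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In \emph{NeurIPS}, 2024.

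\bibitem[Huang et~al.(2017)]{huang2017}
S.~Huang, N.~Papernot, I.~Goodfellow, Y.~Duan, and P.~Abbeel. Adversarial attacks on neural network policies. arXiv:1702.02284, 2017.

\bibitem[Jiang et~al.(2017)]{jiang2017}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.

\bibitem[Kearns et~al.(2002)]{kearns2002}
M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.

\bibitem[Kumar et~al.(2022)]{kumar2022}
A.~Kumar, A.~Levine, and S.~Feizi. Policy smoothing for provably robust reinforcement learning. In \emph{ICLR}, 2022.

\bibitem[Li et~al.(2024)]{li2024}
H.~Li, Z.~Zhang, W.~Luo, C.~Han, Y.~Hu, T.~Guo, and S.~Liao. Towards optimal adversarial robust Q-learning with Bellman infinity-error. In \emph{ICML}, 2024.

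\bibitem[Li et~al.(2025a)]{li2025}
H.~Li, Z.~Zhang, W.~Luo, C.~Han, J.~Lv, T.~Guo, and Y.~Hu. Towards optimal adversarial robust reinforcement learning with infinity measurement error. arXiv:2502.16734, 2025.

\bibitem[Li et~al.(2025b)]{li2025b}
H.~Li, J.~Lv, C.~Han, Z.~Zhang, A.~Li, Y.~Liu, T.~Guo, and N.~Jiang. On the tension between optimality and adversarial robustness in policy optimization. arXiv:2512.01228, 2025.

\bibitem[Li, Panda, and Xiang(2026)]{lipanda2026}
T.~Li, S.~K. Panda, and Y.~Xiang. Certifying lower bounds for risk-sensitive reinforcement learning under adversarial state perturbations. arXiv:2609.10866, 2026.

\bibitem[Liang et~al.(2022)]{liang2022}
Y.~Liang, Y.~Sun, R.~Zheng, and F.~Huang. Efficient adversarial training without attacking: Worst-case-aware robust reinforcement learning. In \emph{NeurIPS}, 2022.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

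\bibitem[Munos(2007)]{munos2007}
R.~Munos. Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM Journal on Control and Optimization}, 46, 2007.

\bibitem[Oikarinen et~al.(2021)]{oikarinen2021}
T.~Oikarinen, W.~Zhang, A.~Megretski, L.~Daniel, and T.-W. Weng. Robust deep reinforcement learning through adversarial loss. In \emph{NeurIPS}, 2021.

\bibitem[Ross and Bagnell(2014)]{ross2014}
S.~Ross and J.~A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

\bibitem[Ross et~al.(2011)]{ross2011}
S.~Ross, G.~Gordon, and J.~A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In \emph{AISTATS}, 2011.

\bibitem[Santha and Vazirani(1986)]{santha1986}
M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences}, 33, 1986.

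\bibitem[Steinke and Ullman(2015)]{steinke2015}
T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.

\bibitem[Tardos(2008)]{tardos2008}
G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55, 2008.

\bibitem[Zhang et~al.(2020)]{zhang2020}
H.~Zhang, H.~Chen, C.~Xiao, B.~Li, M.~Liu, D.~Boning, and C.-J. Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. In \emph{NeurIPS}, 2020.

\bibitem[Zhang et~al.(2021)]{zhang2021}
H.~Zhang, H.~Chen, D.~Boning, and C.-J. Hsieh. Robust reinforcement learning on state observations with learned optimal adversary. In \emph{ICLR}, 2021.

\end{thebibliography}
\end{document}
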